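# On the Rigidity of GNN Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The input derivatives of a Message Passing Neural Network (MPNN) are more expressive than the network itself, and HOD-GNN turns this fact into an architecture. It is natural to look for a better function to differentiate: a model that is no stronger than the 1-WL test, but whose Jacobian is stronger than that of any MPNN. We prove that none exists. If a differentiable model is defined on all finite graphs and is bounded by 1-WL, then on any finite set of inputs its values and Jacobians are exactly those of a ReLU MPNN. No architecture, locality or uniformity in the graph size is assumed. The proof rests on a linear refinement of Leighton's covering theorem. We deduce that MPNNs approximate every continuously differentiable 1-WL-bounded node model together with its Jacobian, and every smooth additive 1-WL-bounded graph model together with its gradient and Hessian. These constraints come from very large graphs: a model can respect 1-WL up to size $2^{\Omega(n)}$ and still have a Jacobian, on an $n$-node graph, that no MPNN has.

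## 1 Introduction

MPNNs cannot separate nodes that the Weisfeiler–Leman test (1-WL) colors equally [13, 21]. Conversely, they approximate the continuous functions that obey this restriction [3, 9, 17]. As far as values are concerned, the architecture and the test are therefore interchangeable.

Derivatives are a different matter. Eitan et al. [7] showed that the derivatives of an MPNN with respect to its node features count triangles and, at high order, recover node marking. Their HOD-GNN feeds these derivatives to a second network. This raises a question about its first component. *Is the power of the derivative determined by the 1-WL bound, or would another 1-WL-bounded base model have stronger derivatives?*

There is good reason to expect the second answer. A derivative depends on perturbed inputs. After a generic perturbation all node features are distinct, and 1-WL identifies the graph. Moreover, uniform approximation gives no control over derivatives. On graphs of bounded size, stronger derivatives do exist (Proposition 4.6).

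**Our approach.** We use the fact that a GNN is defined on graphs of every size. A 1-WL-bounded model must behave consistently on a graph and on its finite covers. When one graph covers another in two ways, this forces the Jacobian to commute with a matrix that compares the two coverings. We determine the span of all such matrices, and the only Jacobians that commute with it are those of MPNNs.

**Our contributions.** (1) We characterize the Jacobians of all 1-WL-bounded models, and conclude that a ReLU MPNN is an optimal base among them for first-order HOD-GNN. (2) We prove a linear refinement of Leighton's theorem. (3) We prove universal approximation theorems for MPNNs that include derivatives. (4) We show that exponentially large graphs are needed to enforce the characterization, with a matching upper bound on a family of inputs.

## 2 Preliminaries and Previous Work

**Notation.** Graphs are finite, simple and undirected. An *input* $(G,X)$ consists of a graph with node set $V$, adjacency matrix $A$ and neighborhoods $N(v)$, together with features $X\in\mathbb R^{V\times d}$. Set
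$$\chi^0(v)=X_v,\qquad \chi^{t+1}(v)=\big(\chi^t(v),\{\!\{\chi^t(u):u\in N(v)\}\!\}\big).$$
The *color* of $v$ is $\chi(v)=(\chi^t(v))_{t\ge0}$. Colors can be compared across inputs of any size. The color of a node determines the colors of its neighbors, and hence the set of colors in its component. *Featureless colors* are those obtained with $X=0$.

**Models.** A *node model* $f$ assigns to every graph a map $f_G:\mathbb R^{V\times d}\to\mathbb R^{V\times d'}$. It is *1-WL-bounded* if
$$\chi_{G,X}(v)=\chi_{H,Y}(w)\ \Longrightarrow\ f_G(X)_v=f_H(Y)_w. \tag{1}$$
It is *finite-round* if (1) holds with some fixed $\chi^r$ in place of $\chi$. It is *1-WL-bounded up to size $s$* if (1) holds for graphs with at most $s$ nodes.

A *graph model* $F$ assigns to every graph a map $F_G:\mathbb R^{V\times d}\to\mathbb R$. It is *1-WL-bounded* if it depends only on the multiset of colors. It is *additive* if $F_{G\sqcup H}=F_G+F_H$. A model is differentiable, or $C^m$, if each of its maps is.

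**MPNNs and GNN expressivity.** An MPNN is a node model with $h^{(0)}=X$ and
$$h_v^{(t)}=\phi_t\Big(h_v^{(t-1)},\sum_{u\in N(v)}h_u^{(t-1)}\Big).$$
In a $\sigma$-MPNN each $\phi_t$ is an MLP with activation $\sigma$. Condition (1) also admits nonlocal models, such as equilibria of contractive MPNNs and spectral filters $g(A)$ with arbitrary $g$. The approximation theorems for GNNs in [3, 9, 17] control values only. Approximation with derivatives is classical for MLPs [16].

**Derivatives of MPNNs.** The *Jacobian blocks* of $f$ at $(G,X)$ are the $V\times V$ matrices
$$J^{ij}_{vu}=\partial f_G(X)_{v,i}/\partial X_{u,j}.$$
A HOD-GNN [7] computes the values and derivatives of a base model $h$, and the derivatives of the pooled output $\mathrm{MLP}(\sum_v h_v)$. It encodes them as node features and applies a downstream MPNN. *First-order HOD-GNN* uses only first derivatives, with a 2-IGN encoder. The real-world benchmark results of [7] use a special case of it. Jacobians of node representations and Hessians of graph outputs also serve as measures of over-squashing [5, 6].

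**Coverings.** A *covering* $p:W\to G$ is a map of nodes that sends each $N(z)$ bijectively onto $N(p(z))$. We do not require it to be onto. Write $p^*x=x\circ p$, and let $p_*$ be the transpose of $p^*$, which sums over fibers. Coverings preserve colors, so a 1-WL-bounded model satisfies
$$f_W(p^*X)=p^*f_G(X). \tag{2}$$
This identity and its derivative are studied in network dynamics; see Nijholt, Rink and Schwenker [15].

Leighton [11] proved that connected graphs with the same colors have a finite common cover; see also [14]. We use the gluing equations from Woodhouse's proof [20]. Tinhofer [18] showed that the doubly stochastic matrices commuting with the adjacency matrix of a tree are convex combinations of automorphisms. Theorem 3.1 is a linear analogue for every graph, with common covers in place of automorphisms.

## 3 Method

### 3.1 Motivation

Let $P_c$ be the diagonal projection onto the nodes of color $c$. The *walk algebra* $\mathcal A(G,X)$ is the real matrix algebra generated by $A$ and the $P_c$. It is spanned by the matrices that count walks with a prescribed color sequence.

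By the chain rule, the Jacobian blocks of an MPNN lie in $\mathcal A(G,X)$. Each aggregation contributes $A$, and each update contributes diagonal matrices that are constant on color classes.

A general model has no layers to differentiate. Condition (1) directly gives only that column $u$ of the Jacobian is determined by 1-WL with $u$ marked. To get from marking down to walk counts, we look for matrices with which the Jacobian must commute.

### 3.2 Correspondences

A *correspondence* on $(G,X)$ is a finite graph $W$ with two coverings $p,q:W\to G$ such that $p^*X=q^*X$. Its matrix is $p_*q^*$, whose $(v,w)$ entry counts the nodes $z$ with $p(z)=v$ and $q(z)=w$.

**Theorem 3.1 (Linear Leighton theorem).** *The matrices of the correspondences on $(G,X)$ span exactly the space of matrices that commute with $\mathcal A(G,X)$.*

The argument for rigidity then has three steps. Differentiating (2) shows that Jacobians commute with $p^*$. Averaging over the symmetries of a regular cover shows that they also commute with $p_*$, and hence with every correspondence. Finally, Theorem 3.1 and the double commutant theorem place them in the walk algebra.

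## 4 Theoretical Analysis

All proofs are in Appendix A.

**Expressive power.** Our main result answers the question of the introduction for first derivatives.

**Theorem 4.1 (Jacobian rigidity).** *Let $f$ be a differentiable 1-WL-bounded node model. At every input, its Jacobian blocks lie in $\mathcal A(G,X)$. For every finite set of inputs, some ReLU MPNN has the same values and Jacobians as $f$ on that set. Conversely, every choice of blocks in $\mathcal A(G,X)$ is the Jacobian of a ReLU MPNN.*

**Corollary 4.2.** *On any finite set of inputs, a first-order HOD-GNN with a differentiable 1-WL-bounded base is reproduced exactly by one whose base is a ReLU MPNN.*

On a regular graph with constant features, the theorem says that every Jacobian block is a polynomial in $A$. In particular, the influence of $u$ on $v$ always equals the influence of $v$ on $u$. On such graphs the Jacobian holds only walk counts, which are the data underlying the spectral invariants of [2, 8].

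For graph models we gain one more order.

**Theorem 4.3.** *Let $F$ be a differentiable, additive, 1-WL-bounded graph model. Then its gradient is a 1-WL-bounded node model. If $F$ is $C^2$, its Hessian blocks lie in $\mathcal A(G,X)$.*

**Approximation with derivatives.** Fix a smooth non-polynomial activation $\sigma$. A model is *$C^m$-approximable* if, on every finite set of graphs and all compact sets of features, $\sigma$-MPNNs approximate it uniformly together with its derivatives of order at most $m$. For graph models we use the readout $\sum_v h_v$.

**Theorem 4.4.**

*(a) A $C^1$ node model is $C^1$-approximable if and only if it is 1-WL-bounded.*

*(b) A $C^2$ graph model is $C^2$-approximable if and only if it is additive and 1-WL-bounded.*

*(c) For every $m$, every finite-round $C^m$ node model is $C^m$-approximable.*

*For these models, the derivatives up to the stated order can be matched exactly on any finite set of inputs.*

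By (c), replacing the sum in the base MPNN by another smooth neighborhood aggregator cannot strengthen HOD-GNN at any derivative order.

**The role of graph size.** Theorem 4.1 describes the Jacobian on one graph, but its hypothesis concerns all graphs. The graphs that enforce the conclusion can be exponentially larger than the input.

**Theorem 4.5.** *There is a graph $Z$ on six nodes such that the following hold for every even $n\ge4$.*

*(a) Some node model, linear in $X$, is 1-WL-bounded up to size $6\binom n{n/2}-1$ and has a Jacobian outside $\mathcal A(G,0)$ on a connected $6n$-node cover $G$ of $Z$.*

*(b) If a differentiable node model is 1-WL-bounded up to size $6n2^n$, then its Jacobian blocks lie in $\mathcal A(G,X)$ for every connected $6n$-node cover $G$ of $Z$ and every $X$.*

Under a size bound, the additional Jacobians can also separate more graphs.

**Proposition 4.6.** *There are two 26-node inputs that no first-order HOD-GNN with an MPNN base distinguishes, but that are distinguished by the Jacobian trace of a smooth model that is 1-WL-bounded up to size 26.*

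Thus Corollary 4.2 does not follow from the 1-WL bound on graphs of the size at hand.

## 5 Conclusion

For models defined on all graphs, the 1-WL bound determines which Jacobians can occur, and message passing attains all of them. The same holds for the gradients and Hessians of additive graph models.

**Limitations and Future Work.** We do not settle node-level derivatives of order two or more for models that are not finite-round. Our averaging argument acts on one tensor index, and it does not directly extend to several. We also give no bounds on the width or depth of the approximating networks. Finally, the upper bound in Theorem 4.5 is proved only for covers of $Z$.

## A Extended Theoretical Analysis

### A.1 Definitions

The *$m$-jet* of a map at a point is its Taylor polynomial of degree $m$ there. Convergence in $C^m$ means uniform convergence on compact sets of all derivatives of order at most $m$. A covering of connected graphs is *regular* if its fiber-preserving automorphisms, called deck transformations, act freely and transitively on each fiber.

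We use the following classical facts.

- **(F1)** For every covering $p:W\to G$ of finite connected graphs, there is a finite connected covering $s:\widehat W\to W$ such that both $s$ and $ps$ are regular. It corresponds to the normal core of $\pi_1(W)$ in $\pi_1(G)$ [10, §1.3].
- **(F2)** A unital real matrix algebra that is closed under transposition equals its double commutant.
- **(F3)** For smooth non-polynomial $\sigma$, the $\sigma$-MLPs with one hidden layer form a dense linear subspace of $C^m$ [16, Theorem 4.1].
- **(F4)** (Whitney's spectral theorem.) Let $\mathcal M$ be a $C^m(\mathbb R^D)$-submodule of $C^m(\mathbb R^D)^q$. A $C^m$ map lies in the closure of $\mathcal M$ if, at every point, it has the $m$-jet of some element of $\mathcal M$ [12, Chapter II, Theorem 1.3].
- **(F5)** The polynomials in a matrix $Y$ that are invariant under row permutations are generated by the power sums $\sum_u Y_u^\alpha$ [19].

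### A.2 Proofs

**Proof of Theorem 3.1.** For a covering $p$, the map $p^*$ intertwines the adjacency matrices and the color projections. By transposition, so does $p_*$. Hence every correspondence commutes with $\mathcal A(G,X)$.

For the converse, let $V_c$ be the color classes. Let $k_{cc'}$ be the number of neighbors in $V_{c'}$ of a node of $V_c$. An *arc* is an ordered pair $e=(v,v')$ of adjacent nodes. Its reverse is $\bar e$, and its type is $(\chi(v),\chi(v'))$.

A *tile* is a triple $(v,w,\beta)$, where $\chi(v)=\chi(w)$ and $\beta:N(v)\to N(w)$ is a color-preserving bijection. It *contains* the arc pairs $((v,v'),(w,\beta(v')))$. For a real weighting $\mu$ of the tiles, let $\mu[e,e']$ be the total weight of the tiles that contain $(e,e')$. Call $\mu$ *balanced* if $\mu[e,e']=\mu[\bar e,\bar e']$ for all $e,e'$. Put $C(\mu)_{vw}=\sum_\beta\mu(v,w,\beta)$.

Steps 1 and 2 follow the gluing proof of Leighton's theorem [20]. Steps 3 and 4 solve the gluing equations with $C(\mu)$ prescribed.

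*Step 1: if $\mu$ is balanced, nonnegative and integral, then $C(\mu)$ is the matrix of a correspondence.* Take $\mu(v,w,\beta)$ copies of each tile as the nodes of $W$. For each unordered pair $\{(e,e'),(\bar e,\bar e')\}$, join the copies containing $(e,e')$ to the copies containing $(\bar e,\bar e')$ by a perfect matching.

A copy of $(v,w,\beta)$ now has exactly one edge for each $v'\in N(v)$, leading to a tile over $(v',\beta(v'))$. So $W$ is simple, and the two coordinate projections are coverings with matrix $C(\mu)$.

*Step 2: for every balanced $\mu$, the matrix $C(\mu)$ is a linear combination of correspondences.* Give each tile of color $c$ the weight
$$\mu_0=\Big(|V_c|\prod_{c'}k_{cc'}!\Big)^{-1}.$$
For two arcs of type $(c,c')$ we get $\mu_0[e,e']=1/(|V_c|k_{cc'})$. Since $|V_c|k_{cc'}=|V_{c'}|k_{c'c}$, this weighting is balanced.

The balanced weightings have a rational basis. Adding a large integer multiple of $\mu_0$ makes each basis vector positive. Hence they are spanned by nonnegative integral ones, and Step 1 applies.

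*Step 3: lifting from nodes to arcs.* Let $S$ commute with $\mathcal A(G,X)$. Then $S$ is block diagonal, with blocks $S_c$ satisfying $S_cA_{cc'}=A_{cc'}S_{c'}$. Fix an arc type $(c,c')$. Define a map $L$ from $\mathbb R^{V_c}\oplus\mathbb R^{V_{c'}}$ to functions on the arcs of this type by $L(x,y)(v,v')=x_v+y_{v'}$. The matrix
$$Q=L^\top L=\begin{pmatrix}k_{cc'}I&A_{cc'}\\A_{c'c}&k_{c'c}I\end{pmatrix}$$
commutes with $\widehat S=S_c\oplus S_{c'}$. So does its pseudoinverse $Q^+$, which is a polynomial in $Q$.

Put $M=L\widehat SQ^+L^\top$. Since $LQ^+Q=L$, we have $ML=L\widehat S$ and $L^\top M=\widehat SL^\top$. On the first summand these identities read
$$\sum_{w'}M\big((v,v'),(w,w')\big)=S_{vw}=\sum_{v'}M\big((v,v'),(w,w')\big), \tag{3}$$
where the sums run over neighbors of color $c'$.

Do this for every type, and set $M=0$ between arcs of different types. Reversing arcs only exchanges the two summands in the construction, so
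$$M(\bar e,\bar e')=M(e,e'). \tag{4}$$

*Step 4: lifting from arcs to tiles.* Fix $v,w$ of the same color. If they are isolated, give their unique tile the weight $S_{vw}$. Otherwise consider the matrix $B_{v'w'}=M((v,v'),(w,w'))$ on $N(v)\times N(w)$. It has square diagonal blocks indexed by colors and vanishes elsewhere. By (3), all its row and column sums equal $S_{vw}$.

Let $U$ be the doubly stochastic matrix that is constant on each of these blocks and zero elsewhere. For large $t$, the matrix $B+tU$ is nonnegative. Birkhoff's theorem, applied to $B+tU$ and to $U$, writes $B$ as a linear combination of the permutation matrices of color-preserving bijections $\beta$. Let $\mu(v,w,\beta)$ be the coefficients.

Comparing row sums gives $C(\mu)=S$. Also $\mu[e,e']=M(e,e')$, so $\mu$ is balanced by (4). Step 2 completes the proof. ∎

Applying Step 1 to a multiple of $\mu_0$ on a disjoint union recovers Leighton's theorem: any two nodes of equal color are the images of one node in a finite common cover. In particular, **a node model that satisfies (2) for all coverings is 1-WL-bounded.**

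Let $\mathcal P$ be the set of scalar MPNNs with polynomial updates. It contains the constants and the input channels. It is closed under linear combinations, entrywise products $\odot$, and $h\mapsto Ah$.

**Lemma A.1.** *Fix $(G,X)$ and $m$. Write $\Delta=Y-X$, where $Y$ is the variable feature matrix. Let $\mathcal J$ be the space of $m$-jets at $X$ of the maps $h_G$, $h\in\mathcal P$.*

*(i) $\mathcal J$ contains the columns $\Delta_j$ and every fixed vector that is constant on color classes. It is closed under entrywise products and under multiplication by $\mathcal A(G,X)$.*

*(ii) Every tuple of elements of $\mathcal J$ is the jet of a $\sigma$-MPNN, for any smooth non-polynomial $\sigma$. For $m=1$ this also holds for ReLU.*

*Proof.* (i) Polynomial interpolation gives elements of $\mathcal P$ whose values at $X$ are the indicators of the $\chi^0$-classes. Applying $A$ and interpolating again gives the indicators of the next round. After finitely many rounds we obtain the indicator of each $V_c$.

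Compose it with a polynomial that fixes $0$ and $1$ and whose derivatives of orders $1,\dots,m$ vanish at both points. The result has the jet of the constant map $\mathbf 1_{V_c}$, and multiplication by it acts on jets as $P_c$. The columns of $X$ are constant on color classes, so (i) follows.

(ii) Each update is evaluated at finitely many points $z_1,\dots,z_s$. By the chain rule, it suffices to replace it by an MLP with the same jets at those points. For smooth $\sigma$ this is possible by (F3), since a dense subspace of the finite-dimensional space of jets is the whole space.

For ReLU, use the units $\rho(z)=\max(0,w\cdot z+b)$ with $w\cdot z_i+b\ne0$ for all $i$. If their 1-jets do not span, then some nontrivial relation
$$\sum_i\big(a_i\rho(z_i)+u_i\cdot\nabla\rho(z_i)\big)=0$$
holds for all of them. Among the points with $(a_i,u_i)\ne0$, take a vertex $z_i$ of their convex hull. For a nonempty open set of $(w,b)$, it is the only one of these points where the unit is active. On that set $a_i(w\cdot z_i+b)+u_i\cdot w=0$, which forces $(a_i,u_i)=0$. This is a contradiction. ∎

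**Proof of Theorem 4.1 and Corollary 4.2.** Fix a pair of channels and a covering $p:W\to G$. Let $J_G$ and $J_W$ be the corresponding Jacobian blocks at $X$ and at $p^*X$. Differentiating (2) gives
$$J_Wp^*=p^*J_G. \tag{5}$$
We claim that also
$$p_*J_W=J_Gp_*. \tag{6}$$
The inclusion of a component is a covering, so by (5) Jacobians split over components. We may therefore assume that $W$ and $G$ are connected.

Suppose first that $p$ is regular. Then $p^*p_*=\sum_g g^*$, summed over the deck transformations. Each $g$ fixes $p^*X$, so $g^*$ commutes with $J_W$ by (5). Therefore
$$p^*p_*J_W=J_Wp^*p_*=p^*J_Gp_*,$$
and (6) follows because $p^*$ is injective. In general, take $s$ as in (F1). The regular case gives
$$p_*J_Ws_*=p_*s_*J_{\widehat W}=J_Gp_*s_*,$$
and (6) follows because $s_*$ is surjective.

For a correspondence $(W,p,q)$, the equality $p^*X=q^*X$ means that the same $J_W$ serves for both coverings. Hence
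$$J_Gp_*q^*=p_*J_Wq^*=p_*q^*J_G.$$
By Theorem 3.1 and (F2), $J_G\in\mathcal A(G,X)$.

Now replace the given finite set of inputs by their disjoint union. The 1-jet of output channel $i$ is $f_G(X)_{\cdot,i}+\sum_jJ^{ij}\Delta_j$, and its constant term is constant on color classes. By Lemma A.1 these jets are realized by a ReLU MPNN. The same argument realizes arbitrary blocks in $\mathcal A(G,X)$. The corollary follows because first-order HOD-GNN uses only the 1-jet of its base. ∎

**Proof of Theorem 4.3.** Let $p:W\to G$ be a covering of connected graphs, with fibers of size $r$. The input $(W,p^*X)$ has the same color multiset as $r$ copies of $(G,X)$. Thus
$$F_W(p^*X)=rF_G(X), \tag{7}$$
and differentiating gives $p_*\nabla F_W=r\nabla F_G$.

If $p$ is regular, then $\nabla F_W(p^*X)$ is invariant under deck transformations, and so is constant on fibers. Hence it equals $p^*\nabla F_G(X)$. In general, (F1) gives $s^*\nabla F_W=\nabla F_{\widehat W}=s^*p^*\nabla F_G$, and we cancel $s^*$. Additivity extends this to disconnected graphs.

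So $\nabla F$ satisfies (2) and is 1-WL-bounded. Its Jacobian is the Hessian of $F$, to which Theorem 4.1 applies. ∎

**Proof of Theorem 4.4.** The conditions in (a) and (b) are necessary because they pass to pointwise limits. For sufficiency we treat one output channel at a time. Call a node model *$m$-matched* if its $m$-jet lies in $\mathcal J$ at every input.

*Step 1: in each case we have a matched model.* In (a), the model is 1-matched by the proof of Theorem 4.1.

In (b), define $f_G(X)_v=F_C(X|_C)/|V(C)|$, where $C$ is the component of $v$. Then $\sum_vf_v=F$, and $f$ satisfies (2) by (7). Let $\Pi$ be the matrix that averages over each component. It is a polynomial in the Laplacian, so it lies in $\mathcal A(G,X)$. With gradient columns $g_j$ and Hessian blocks $H^{ij}$, the 2-jet of $f$ is
$$f_G(X)+\Pi\Big(\sum_jg_j\odot\Delta_j+\tfrac12\sum_{i,j}\Delta_i\odot H^{ij}\Delta_j\Big).$$
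This lies in $\mathcal J$ by Theorem 4.3 and Lemma A.1.

In (c), suppose that $f$ depends only on $\chi^r$, and fix a color $c$ of $(G,X)$. Let $(T,o)$ be the rooted tree of non-backtracking walks of length at most $r$ from a node of color $c$, labeled with the colors of their endpoints. For $v\in V_c$, consider the color-preserving homomorphisms $\psi:(T,o)\to(G,v)$ that are injective on every neighborhood. Their number is positive and depends only on $c$. Each satisfies $f_G(Y)_v=f_T(\psi^*Y)_o$ for all $Y$.

Hence the jet of $f$ at $v$ is the average over $\psi$ of $R(\psi^*\Delta)$, for one polynomial $R$ depending only on $c$. Remove the injectivity constraints by inclusion–exclusion. Each resulting term identifies some pairs of nodes that have a common neighbor, and such identifications turn a tree into a tree. The sum of a monomial over all color-preserving homomorphisms from a rooted tree is computed from the leaves upward, using the $\Delta_j$, the $P_c$, products and $A$. So $f$ is $m$-matched.

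The assertion about exact matching now follows from Lemma A.1(ii), applied to a disjoint union.

*Step 2: reduction to one connected graph.* Let $f$ be $C^m$, 1-WL-bounded and $m$-matched. We may assume that the given graphs are connected. Group them by their sets of featureless colors, which are equal or disjoint. By interpolation, $\mathcal P$ contains feature-independent indicators of the groups, so it suffices to treat one group. By Leighton's theorem, the group has a connected common cover $W$. By (2), it suffices to approximate $f_W$.

*Step 3: from jets to approximation.* Let $\mathcal P_W=\{h_W:h\in\mathcal P\}$. Let $\Gamma$ be the group of all row permutations of the feature matrix on $W$. The Laplacian $h\mapsto(A\mathbf 1)\odot h-Ah$ preserves $\mathcal P_W$, and hence so does $\Pi$. Every node can therefore compute every power sum. By (F5), $\mathcal P_W$ is closed under multiplication by $\Gamma$-invariant polynomials.

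For a map $h$, put $\tilde h=(h\circ\gamma)_{\gamma\in\Gamma}$. Given $Y$, apply matching to the disjoint union of the inputs $(W,\gamma Y)$, $\gamma\in\Gamma$. This gives $h\in\mathcal P_W$ such that $\tilde h$ and $\tilde f_W$ have the same $m$-jet at $Y$. By (F4), $\tilde f_W$ is a $C^m$-limit of finite sums $\sum_ia_i\tilde h_i$ with $h_i\in\mathcal P_W$. Polynomials are dense in $C^m$, so we may take the scalar functions $a_i$ to be polynomials.

Take the component indexed by $\gamma$ and compose it with $\gamma^{-1}$. This shows that $\sum_i(a_i\circ\gamma^{-1})h_i\to f_W$ for each $\gamma$. Averaging over $\gamma$ makes the coefficients invariant, so $f_W$ is a $C^m$-limit of elements of $\mathcal P_W$. Finally, (F3) and the chain rule allow us to replace the polynomial updates by $\sigma$-MLPs. ∎

**Proof of Theorem 4.5.** Let $Z$ be the cycle $1,2,3,4,5$ with the chord $13$ and a leaf $6$ attached to $4$. Its six featureless colors are distinct. Deleting the edges $13$ and $15$ leaves a spanning tree.

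Let the free group $\mathbb F=\langle\alpha,\beta\rangle$ act on a finite set $\Omega$. Define a cover $Z_\Omega$ on $V(Z)\times\Omega$ by taking a copy of the spanning tree for each $\omega$, and joining $(1,\omega)$ to $(3,\alpha\omega)$ and to $(5,\beta\omega)$. A connected graph that shares a featureless color with $Z$ covers $Z$ through its color map. It is therefore some $Z_\Omega$ with $\Omega$ transitive. Coverings $Z_\Omega\to Z_{\Omega'}$ correspond to equivariant maps $\Omega\to\Omega'$.

Given features $X$, write $\omega\sim\omega'$ if $(1,\omega)$ and $(1,\omega')$ have the same color. The neighbors of any node have distinct featureless colors, so equality of colors propagates along the lifts of every walk in $Z$. Thus $\sim$ is $\mathbb F$-invariant, and $X$ descends to $Z_{\Omega/\sim}$. The nodes of this quotient are the colors of $(Z_\Omega,X)$. For transitive $\Omega$, the quotient and its features are determined by the color of any one node.

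*(a)* We use an elementary analogue of the support arguments for symmetric circuits [1]. Fix a surjection $\theta:\mathbb F\to S_n$ and a nonconstant vector $a\in\mathbb R^n$. Let $\Omega$ be transitive with $|\Omega|<\binom n{n/2}$.

The group $H_\omega=\theta(\mathrm{Stab}\,\omega)$ has index at most $|\Omega|$ in $S_n$. If all its orbits on $[n]$ had sizes $n_i\le n/2$, then $|H_\omega|\le\prod n_i!\le((n/2)!)^2$, contradicting this bound. So it has a unique orbit $O(\omega)$ of size greater than $n/2$. Let $g_\Omega(\omega)$ be the mean of $a$ over $O(\omega)$.

Take $d=d'=1$. On every component of this form, define
$$f(X)_v=\frac1{|\Omega|}\sum_{\omega\in\Omega}g_\Omega(\omega)X_{(1,\omega)}.$$
Set $f=0$ on all other components.

Suppose that an equivariant surjection $\Omega\to\Omega'$ sends $\omega$ to $\omega'$. Then $O(\omega)\subseteq O(\omega')$. The fiber over $\omega'$ is the orbit of $\omega$ under $\mathrm{Stab}\,\omega'$, and $O(\gamma\omega)=\theta(\gamma)O(\omega)$. Averaging the uniform distribution on $O(\omega)$ over $H_{\omega'}$ gives the uniform distribution on $O(\omega')$. Hence the mean of $g_\Omega$ over the fiber is $g_{\Omega'}(\omega')$.

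All fibers have the same size, so $f$ takes the same value on $Z_\Omega$ as on $Z_{\Omega/\sim}$. It is therefore 1-WL-bounded up to the stated size.

On $G=Z_{[n]}$ we have $O(i)=[n]\setminus\{i\}$, so $g_{[n]}$ is not constant. The column sums of the Jacobian are then not constant on the color class $\{1\}\times[n]$. But every matrix in $\mathcal A(G,0)$ has column sums that are constant on color classes.

*(b)* Let $G=Z_\Omega$, with $\Omega$ transitive of size $n$. Let $\mathcal U$ consist of the nonempty subsets of $\Omega$ that lie within one $\sim$-class. Let
$$\mathcal U^+=\{(U,\omega):U\in\mathcal U,\ \omega\notin U,\ U\cup\{\omega\}\in\mathcal U\}.$$
The graphs $Z_{\mathcal U}$ and $Z_{\mathcal U^+}$ inherit features from $X$ and have at most $6n2^n$ nodes. So (5) holds for all feature-preserving coverings among these two graphs and $G$.

Define $(\Sigma x)(z,U)=\sum_{\omega\in U}x(z,\omega)$, and put $E=J_{Z_{\mathcal U}}\Sigma-\Sigma J_G$. The map $\iota(\omega)=\{\omega\}$ satisfies $\iota^*\Sigma=I$, so $\iota^*E=0$ by (5). Let $u,r_1,r_2$ send $(U,\omega)$ to $U\cup\{\omega\}$, $U$ and $\omega$, respectively. Then $u^*\Sigma=r_1^*\Sigma+r_2^*$, and (5) gives $u^*E=r_1^*E$. Induction on $|U|$ shows that $E=0$.

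For an $\mathbb F$-orbit $R$ of $\sim$-related pairs, the map $\kappa(\omega)=\{\omega':(\omega,\omega')\in R\}$ is equivariant from $\Omega$ to $\mathcal U$. By (5) and $E=0$, the matrix $\kappa^*\Sigma$ commutes with $J_G$. A connected correspondence maps onto one such orbit with fibers of equal size, so its matrix is a multiple of some $\kappa^*\Sigma$. Theorem 3.1 and (F2) finish the proof. ∎

**Proof of Proposition 4.6.** We use parity gadgets in the style of [4]. There are nine classes of nodes. The classes $B_0,B_1,B_2,K,E$ are copies of $\mathbb Z_2$, and $C_0,C_1,C_2,D$ are copies of $\mathbb Z_2^2$. Indices are taken modulo 3. The edges are as follows:

- $(s,w)\in C_i$ is joined to $s\in B_i$, to $s+w\in B_{i+1}$, and to $w\in K$;
- $(y,z)\in D$ is joined to $y\in B_0$, to $z\in E$, and to $y+z\in K$;
- $b\in B_0$ is joined to $b\in E$.

Call this graph $G_0$. The classes $B_i$ and $C_i$ form a ring with six links. To *twist* a link is to add 1 to its endpoints in the $B$-class. Let $G_1$ be $G_0$ with one link twisted. The feature $X^0_v\in\{1,\dots,9\}$ names the class of $v$. In the disjoint union of the two inputs, the colors are exactly these nine classes.

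*Step 1: the inputs are not isomorphic.* The node $0\in K$ is singled out because its neighbors in $D$ lie in triangles with nodes of $B_0$ and $E$. Its neighbors in the $C_i$, together with the $B_i$, induce two hexagons in $G_0$ and one 12-cycle in $G_1$.

*Step 2: the model.* Let $B_0=\{a,b\}$. Let $\eta$ be a smooth function supported in $[-1/3,1/3]$ and equal to 1 near 0. If a graph $H$ can be identified with $G_0$ so that $\|Y-X^0\|_\infty<1/2$, set
$$f_H(Y)=(Y_a-Y_b)\prod_v\eta(Y_v-X^0_v)\,(e_a-e_b).$$
Otherwise set $f_H(Y)=0$. Two such identifications differ by a class-preserving automorphism, so $f$ is well defined and smooth.

Suppose that $f_H(Y)_v\neq0$. Then $Y$ determines the classes, and $Y_a\ne Y_b$. Color refinement successively separates all nodes of $B_0,E,D,K,C_0,B_1,C_1,B_2,C_2$. Any input with at most 26 nodes that contains the color of $v$ contains all 26 colors, and is therefore isomorphic to $(H,Y)$. So $f$ is 1-WL-bounded up to size 26. Its Jacobian has trace 2 at $(G_0,X^0)$ and, by Step 1, trace 0 at $(G_1,X^0)$.

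*Step 3: MPNN bases fail.* Let $\Lambda(u,v)$ list the $(u,v)$ entries of all words in $A$ and the class projections. It determines equality, adjacency, $\Lambda(v,u)$, and the Jacobian entries of any given MPNN. Define the *type* of a node as its class, together with the value of $w$ on $C_i$ and $K$, or of $y+z$ on $D$. We claim that
$$\{\!\{(\Lambda(u,v),\operatorname{type}v):v\in V\}\!\} \tag{8}$$
depends only on the type of $u$ and is the same in both graphs.

A *flip* at $C_i$ sends $s$ to $s+1$. A flip at $B_i$ swaps its two nodes; at $B_0$ it also swaps $E$ and adds $(1,1)$ on $D$. Each flip preserves types, and is an isomorphism onto the graph with the two adjacent links toggled. So a twist can be moved to any link. The product of all six flips is an automorphism that is transitive on each type.

Expand functions on each class in characters. This splits $\mathbb R^V$ into five orthogonal subspaces:

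- the span of the nine class indicators;
- the span of the nontrivial character of $K$ and its pullbacks to the $C_i$ and $D$;
- for each $i$, the span $U_i$ of the nontrivial character of $B_i$ and its pullbacks to $C_{i-1}$ and $C_i$, where $U_0$ also includes the nontrivial character of $E$ and the characters $(-1)^y$ and $(-1)^z$ of $D$.

These subspaces do not depend on the twist, and they are invariant under $A$ and the class projections. Twisting a link at $B_i$ changes $A$ only on $U_i$. Every basis vector $e_u$ is orthogonal to some $U_i$. If we move the twist to a link at that $B_i$, then row $u$ of every word becomes the same as in $G_0$. This proves the claim.

The linear layers of a 2-IGN are built from transposition, diagonals, row and column sums, and total sums. By (8) and induction, each feature at $(u,v)$ is the same function of $(\Lambda(u,v),\operatorname{type}u,\operatorname{type}v)$ in both graphs. The encoded node features therefore depend only on types. So do the base values, the pooled-output derivatives and, by (8), all downstream features. Each type has the same size in both graphs, so the final outputs agree. ∎
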